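# A note on the price of the Apresjan hierarchy for Dasgupta's cost in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta showed that seven standard linkage functions always produce hierarchies containing the Apresjan hierarchy. We determine how much this inclusion can cost on Euclidean data of fixed dimension. Give $n$ points of $\mathbb R^k$ the similarities $\varphi(\|x-y\|)$. The *price* is the worst-case ratio between the least Dasgupta cost of a hierarchy containing the Apresjan hierarchy and the least cost of any hierarchy. Let $\varphi$ be continuous, nonincreasing, nonconstant and log-concave, with $\varphi(0)=1$. For every fixed $k\ge2$, the price equals $\varphi(L)/\varphi(2L)$ up to powers of $\log n$, where $L$ solves $\varphi(L)^2=n\varphi(2L)^3>0$. This gives $n^{3/10}$ for the Gaussian kernel and $n^{1/4}$ for the Laplace kernel. On the line, the price is $\Theta(\log n)$ for every such $\varphi$. The lower bounds apply to every method that guarantees the inclusion.

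**Keywords—** Apresjan hierarchy, Linkage function, Dasgupta's cost, Log-concave kernel, Lower bound.

## 1 Introduction

A subset of a dataset is an *Apresjan cluster* if each of its points is closer to all points of the subset than to any point outside it [1]. These subsets form a hierarchy, the *Apresjan hierarchy*, and it is natural to require that a hierarchical clustering method output all of them.

Many methods do. For single, complete and average linkage, this goes back to Benzécri [4] and to Bryant and Berry [6]; see also Balcan *et al.* [2]. Bertrand and Diatta [5] gave a general sufficient condition on the linkage function of the Hierarchical Agglomerative Clustering (HAC) algorithm, and verified it for seven standard linkages. Dreveton *et al.* [13] characterized the recursive update rules with the same property.

One may hope to find, in the wide class of [5], a linkage that also builds a good hierarchy overall. We measure how far such an improvement can go, using the cost function of Dasgupta [12]. We minimize this cost over *all* hierarchies containing the Apresjan hierarchy and compare the result with the unconstrained minimum. The worst ratio, over datasets of at most $n$ points of $\mathbb R^k$ with similarity kernel $\varphi$, is the price $\pi_k(n,\varphi)$.

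Cohen-Addad *et al.* [11] showed that standard linkages minimize Dasgupta's cost on ultrametric data, and gave weighted graphs on which they perform poorly. The closest precedent for our lower bounds is the tight example of Charikar, Chatziafratis and Niazadeh [8] for average linkage under the complementary objective of Moseley and Wang. There, slightly heavier cliques are merged first, and most of the weight is then cut near the root. These cliques are Apresjan clusters, and we use the same mechanism. Their graph is not a low-dimensional instance, however, and in the plane a multiscale construction takes its place. Euclidean data with the Gaussian kernel were studied in [9], again for the Moseley–Wang objective. Dasgupta's cost under constraints supplied by the user was studied in [10].

Our results are as follows. The dimension $k$ is fixed, kernels are nonincreasing with $\varphi(0)=1$, and log-concave kernels are understood to be continuous and nonconstant.

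1. For every log-concave kernel and $k\ge2$,
$$\Omega\big(\Gamma(n)(\log n)^{-4/3}\big)\le\pi_k(n,\varphi)\le O\big(\Gamma(n)(\log n)^{k}\big),$$
where $\Gamma(n)=\varphi(L)/\varphi(2L)$ and $\varphi(L)^2=n\varphi(2L)^3>0$.
2. For every kernel, $\pi_k(n,\varphi)=O(n^{1/3})$. When $k\ge2$, every log-concave kernel with bounded support attains this order.
3. For every log-concave kernel, $\pi_1(n,\varphi)=\Theta(\log n)$.
4. For the Gaussian kernel, there are planar datasets on which all the linkages covered by the inclusion theorems of [5] lose a factor $n^{3/10-o(1)}$, however ties are broken.

Section 2 fixes the terminology. Section 3 collects properties of log-concave kernels and describes a random procedure that inserts the Apresjan clusters into a given hierarchy. Section 4 derives the upper bounds from this procedure, and Section 5 constructs the datasets for the lower bounds.

## 2 Background

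Throughout, $S$ is a set of at most $n$ points of $\mathbb R^k$, with $n\ge2$, and $d$ is the Euclidean distance. Implied constants depend only on $k$ and on the kernel.

A *hierarchy* on $S$ is a family of nonempty subsets, pairwise nested or disjoint, that includes $S$ and the singletons. The *children* of a member are the maximal members strictly contained in it. A nonempty set $C\subseteq S$ is an Apresjan cluster if
$$d(x,y)<d(x,z)\qquad\text{for all }x,y\in C,\ z\in S\setminus C. \tag{1}$$
We write $\mathcal A$ for the hierarchy of these clusters.

The HAC algorithm starts from the singletons and repeatedly merges two current clusters that minimize a linkage function. We need only one fact about it.

**Theorem 2.1** ([5, Theorem 5.3]). *For any dissimilarity that is positive on distinct points, every hierarchy generated with the single, complete, median, average, weighted average, Hausdorff or minimax linkage contains the Apresjan hierarchy. Here the median linkage is the median of the dissimilarities between the two clusters.*

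**Remark 2.2.** This is the inclusion part of the cited theorem, and its proof does not use reducibility. The distinction matters because, contrary to [5, Corollary 3.8], the Hausdorff linkage is not reducible (see also [3]). Take the dissimilarities $zz'=3$, $xz=yz'=4$, $xy=5$ and $xz'=yz=6$. The successive merges then occur at levels $3,5,4$.

For a hierarchy $\mathcal H$ and $x\ne y$, let $u(x,y)$ be the size of the smallest member of $\mathcal H$ containing $x$ and $y$, and let $u(x,x)=0$. Then $u$ is an ultrametric, which we call the *size function* of $\mathcal H$.

A *kernel* is a nonincreasing map $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$. It defines the weights $w(x,y)=\varphi(d(x,y))$ and Dasgupta's cost
$$\operatorname{cost}(\mathcal H)=\sum_{\{x,y\}\subseteq S}w(x,y)\,u(x,y).$$

**Definition 2.3** (Price). We set
$$\pi_k(n,\varphi)=\sup_{S\subset\mathbb R^k,\ |S|\le n}\ \frac{\min_{\mathcal H\supseteq\mathcal A}\operatorname{cost}(\mathcal H)}{\min_{\mathcal H}\operatorname{cost}(\mathcal H)},$$
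with the convention $0/0=1$.

Refining a hierarchy never increases its cost, so both minima are attained by binary hierarchies. The price is nondecreasing in $n$ and in $k$.

**Notation 2.4.** For $r>0$, let $N_r(x)=\{y\in S:d(x,y)\le r\}$ and $\delta_r(x)=|N_r(x)|-1$. Let $\operatorname{cost}_r(\mathcal H)$ be the sum of $u(x,y)$ over the unordered pairs with $d(x,y)\le r$. Since $\varphi$ is nonincreasing, there are finitely many coefficients $\lambda_r\ge0$ such that, on pairs of distinct points of $S$,
$$w=\sum_r\lambda_r\mathbf 1[d\le r],\qquad\text{and hence}\qquad \operatorname{cost}=\sum_r\lambda_r\operatorname{cost}_r. \tag{2}$$

**Definition 2.5** (Log-concave kernel). A kernel is *log-concave* if it is continuous and nonconstant, and $g=-\ln\varphi$ is convex as a function with values in $[0,\infty]$.

Such a kernel tends to $0$. Rescaling distances does not change the price, so we always normalize it by $\varphi(1)=1/e$.

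## 3 Preliminary results

For a log-concave kernel, let $I=\{L\ge0:\varphi(2L)>0\}$, and put $G(L)=\varphi(L)/\varphi(2L)$ for $L\in I$.

**Lemma 3.1.** *Let $\varphi$ be a log-concave kernel.*

*(i) For $r,s\ge0$ and $0<\theta\le1$,*
$$\varphi(\theta r)\ge\varphi(r)^\theta,\quad \varphi(r+s)\le\varphi(r)\varphi(s),\quad \varphi(s)\le e^{1-s},\quad \varphi(r)\varphi(3r)\le\varphi(2r)^2 .$$

*(ii) On $I$, the functions $1/\varphi$, $G\varphi$ and $G$ are continuous, nondecreasing and equal to $1$ at $0$. Moreover, $G$ is unbounded.*

*Proof.* Part (i) follows from the convexity of $g$, together with $g(0)=0$ and $g(1)=1$.

For (ii), the function $\ln(G(L)\varphi(L))=g(2L)-2g(L)$ is nondecreasing because the right derivative of $g$ is. Thus $G=(G\varphi)\cdot(1/\varphi)$ is nondecreasing too. If $I=[0,\infty)$, then $G\ge1/\varphi$ is unbounded. Otherwise, as $L$ approaches $\sup I$, the value $\varphi(2L)$ tends to $0$ while $\varphi(L)$ has a positive limit. ∎

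**Definition 3.2.** For real $x\ge1$, choose $L\in I$ with $G(L)^3/\varphi(L)=x$, that is, $\varphi(L)^2=x\varphi(2L)^3$. We set $\Gamma(x)=G(L)$.

By Lemma 3.1, such an $L$ exists and $\Gamma(x)$ does not depend on its choice. The function $\Gamma$ is also unchanged by rescaling. As $\Gamma(x)^3/x=\varphi(L)$ is nonincreasing and $1\le1/\varphi\le G$, we have
$$x^{1/4}\le\Gamma(x)\le x^{1/3},\qquad \Gamma(x')\le\lambda^{1/3}\Gamma(x)\quad\text{if }\lambda\ge1\text{ and }x'\le\lambda x. \tag{3}$$

**Example 3.3.** Table 1 gives $\Gamma$ for the usual kernels. For the last row, if $R_0$ is the first zero of $\varphi$, then $\varphi(L)\ge\varphi(R_0/2)>0$ on $I$.

| Kernel | $\Gamma(n)$ |
|---|---|
| Laplace, $e^{-r}$ | $n^{1/4}$ |
| Gaussian, $e^{-r^2}$ | $n^{3/10}$ |
| $e^{-r^\beta}$, $\beta\ge1$ | $n^{(2^\beta-1)/(3\cdot2^\beta-2)}$ |
| Bounded support (e.g. triangular, Epanechnikov) | $\Theta(n^{1/3})$ |

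*Table 1: The function $\Gamma$ for some log-concave kernels.*

We now turn to hierarchies. The rest of this section holds for any kernel.

**Lemma 3.4.** *For every hierarchy $\mathcal H$ and every $r>0$, we have $\sum_x\delta_r(x)^2\le4\operatorname{cost}_r(\mathcal H)$.*

*Proof.* At most $j-1$ points $y\ne x$ satisfy $u(x,y)\le j$. Hence
$$\sum_{y\in N_r(x)}u(x,y)\ge2+3+\dots+(\delta_r(x)+1)\ge\delta_r(x)^2/2.$$
The left-hand sides add up to $2\operatorname{cost}_r(\mathcal H)$. ∎

**Definition 3.5** (Repair). Let $\mathcal H$ be a hierarchy. For each $A\in\mathcal A$, independently choose a uniform point $p_A\in A$. For a nonsingleton $C\in\mathcal A$ and $U\in\mathcal H$, let $C[U]$ be the union of those children $A$ of $C$ in $\mathcal A$ for which $p_A\in U$. The *repair* $\mathcal H'$ consists of the singletons and the nonempty sets $C[U]$.

For fixed $C$, the sets $C[U]$ are pairwise nested or disjoint. An Apresjan cluster strictly inside $C$ lies in one child of $C$, so it is contained in $C[U]$ or disjoint from it. Finally, $C[S]=C$. Thus $\mathcal H'$ is a hierarchy containing $\mathcal A$. We write $u$ and $u'$ for the size functions of $\mathcal H$ and $\mathcal H'$.

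For $x\ne y$, let $A_{xy}$ be the largest Apresjan cluster that contains $x$ but not $y$. Let $s(x,y)$ be the mean of $u(x,x')$ over $x'\in A_{xy}$. By (1),
$$d(x,x')<d(x,y)\ \text{ for }x'\in A_{xy},\qquad\text{so}\qquad |A_{xy}|\le\delta_r(x)\ \text{ if }d(x,y)\le r. \tag{4}$$

**Lemma 3.6.** *For $x\ne y$,*
$$\mathbb E\,u'(x,y)\le u(x,y)+|A_{xy}|+|A_{yx}|+s(x,y)+s(y,x).$$

*Proof.* The sets $A_{xy}$ and $A_{yx}$ are children of the smallest Apresjan cluster $C$ containing $x$ and $y$. Condition on their chosen points $p$ and $q$, and let $U$ be the smallest member of $\mathcal H$ containing both. Then $x,y\in C[U]$.

Any other child $A$ is included in $C[U]$ with probability $|A\cap U|/|A|$. So the conditional expectation of $|C[U]|$ is at most $|A_{xy}|+|A_{yx}|+|U|$. Now use $|U|=u(p,q)\le u(p,x)+u(x,y)+u(y,q)$ and average over $p$ and $q$. ∎

Given $r>0$, let $A_x$ be the largest Apresjan cluster with $x\in A_x\subseteq N_r(x)$. Let $s_r(x)$ be the mean of $u(x,x')$ over $x'\in A_x$.

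**Lemma 3.7.** *For every $r>0$,*
$$\mathbb E\operatorname{cost}_r(\mathcal H')\le\operatorname{cost}_r(\mathcal H)+\sum_x\delta_r(x)^2+\sum_x\delta_r(x)s_r(x).$$

*Proof.* It suffices to prove, for $0<d(x,y)\le r$, that
$$\mathbb E\,u'(x,y)\le u(x,y)+\delta_r(x)+\delta_r(y)+s_r(x)+s_r(y).$$
By (4), $A_{xy}\subseteq A_x$. If the inclusion is strict, then $y\in A_x$, and so $u'(x,y)\le|A_x|\le\delta_r(x)+1\le\delta_r(x)+\delta_r(y)$. The case $A_{yx}\ne A_y$ is symmetric. If $A_{xy}=A_x$ and $A_{yx}=A_y$, apply Lemma 3.6 and (4). ∎

## 4 Upper bounds on the price of including the Apresjan hierarchy

We estimate the cost of the repair in two ways. The first handles the distances at which the kernel decays slowly.

**Proposition 4.1.** *Let $\varphi$ be a kernel and $R\in(0,\infty]$. Suppose that $\varphi(r)\le K\varphi(2r)$ for all real $r\le R$. Then*
$$\sum_{\{x,y\}:\,d(x,y)\le R}w(x,y)\,\mathbb E\,u'(x,y)\le(7+2K)\operatorname{cost}(\mathcal H).$$

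*Proof.* We sum the bound of Lemma 3.6 with the weights $w(x,y)$. Its first term contributes at most $\operatorname{cost}(\mathcal H)$. By (2), (4) and Lemma 3.4, the next two together contribute at most $\sum_r\lambda_r\sum_x\delta_r(x)^2\le4\operatorname{cost}(\mathcal H)$.

Let $0<d(x,y)\le R$ and $x'\in A_{xy}$. By (4), $d(x',y)\le2d(x,y)$, so $w(x,y)\le Kw(x',y)$. Since $u(x,x')\le u(x,y)+u(x',y)$, we get
$$w(x,y)s(x,y)\le w(x,y)u(x,y)+\frac K{|A_{xy}|}\sum_{x'\in A_{xy}}w(x',y)u(x',y).$$
For fixed $y$, the distinct sets $A_{xy}$ partition $S\setminus\{y\}$, and $A_{xy}$ is the class of $x$. Summing over ordered pairs therefore gives at most $(2+2K)\operatorname{cost}(\mathcal H)$. ∎

The second estimate uses the dimension.

**Proposition 4.2.** *For $0<\rho\le r$,*
$$\mathbb E\operatorname{cost}_r(\mathcal H')=O\Big((r/\rho)^k\Big[\operatorname{cost}_r(\mathcal H)+n^{1/3}\operatorname{cost}_\rho(\mathcal H)^{1/3}\operatorname{cost}_r(\mathcal H)^{2/3}\Big]\Big).$$

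*Proof.* By Lemmas 3.4 and 3.7, it suffices to bound $\sum_x\delta_r(x)s_r(x)$.

Tile $\mathbb R^k$ by half-open cubes of diameter $r/2$, and call their nonempty traces on $S$ *boxes*. Put $c(x)=\sum_{y\in N_r(x)}u(x,y)$. For a box $Q$, put
$$c_Q=\sum_{x\in Q}c(x),\qquad \sigma_Q=\sum_{x\in Q}s_r(x),\qquad \delta_Q=\max_{x\in Q}\delta_r(x).$$
Then $\sum_Qc_Q=2\operatorname{cost}_r(\mathcal H)$, and we must bound $\sum_Q\delta_Q\sigma_Q$. We first show that
$$|Q|\,\sigma_Q\le2c_Q. \tag{5}$$

If $x\in Q$ and $Q\subseteq A_x$, then $|Q|s_r(x)\le|A_x|s_r(x)\le c(x)$.

Let $Q^\circ$ be the set of the other points of $Q$. For $x\in Q^\circ$, some point of $Q$ lies outside $A_x$. By (1), all of $A_x$ is then within distance $r/2$ of $x$, so $A_x\subseteq N_r(y)$ for every $y\in Q$. In particular, if $x,\tilde x\in Q^\circ$ and $A_x\subseteq A_{\tilde x}$, the maximality of $A_x$ forces equality. The distinct sets $A_x$ with $x\in Q^\circ$ are thus disjoint. Each such set $A$ arises from at most $|A|$ points $x$. Summing
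$$s_r(x)\le u(x,y)+\frac1{|A_x|}\sum_{x'\in A_x}u(y,x')$$
over $x\in Q^\circ$ and $y\in Q$ gives $|Q|\sum_{x\in Q^\circ}s_r(x)\le\sum_{x\in Q^\circ}c(x)+c_Q$. This proves (5).

Since $\sigma_Q\le n|Q|$, it follows that
$$\sigma_Q\le2c_Q\qquad\text{and}\qquad\sigma_Q^3\le n|Q|\sigma_Q^2\le4nc_Q^2. \tag{6}$$

Now take a second tiling, by cubes of diameter $\rho$. A ball of radius $r$ meets at most $M=O((r/\rho)^k)$ of them. By (6), the boxes with $\delta_Q\le M$ contribute at most $4M\operatorname{cost}_r(\mathcal H)$.

If $\delta_Q>M$, some cube of the second tiling, within distance $r$ of $Q$, has a trace $P$ with $|P|\ge\delta_Q/M>1$. Each $x\in P$ has $\delta_\rho(x)\ge|P|-1\ge|P|/2$. Therefore
$$\delta_Q^3\le M^3|P|^3\le4M^3\sum_{x\in P}\delta_\rho(x)^2 .$$
As $\rho\le r$, a given $P$ serves $O(1)$ boxes. Lemma 3.4 then yields $\sum_{\delta_Q>M}\delta_Q^3=O(M^3\operatorname{cost}_\rho(\mathcal H))$. By (6) and Hölder's inequality,
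$$\sum_{\delta_Q>M}\delta_Q\sigma_Q\le(4n)^{1/3}\Big(\sum_{\delta_Q>M}\delta_Q^3\Big)^{1/3}\Big(\sum_Qc_Q\Big)^{2/3},$$
which has the required order. ∎

**Theorem 4.3.**

*(i) For every kernel and every fixed $k$, $\pi_k(n,\varphi)=O(n^{1/3})$.*

*(ii) For every log-concave kernel and every fixed $k$, $\pi_k(n,\varphi)=O(\Gamma(n)(\log n)^k)$.*

*(iii) For every kernel, $\pi_1(n,\varphi)\le12\lceil\log_2n\rceil+16$.*

*Proof.* In (i) and (ii), let $\mathcal H$ have minimum cost. It suffices to bound the expected cost of its repair.

(i) Apply Proposition 4.2 with $\rho=r$, and sum using (2).

(ii) Choose $L$ as in Definition 3.2 for $x=n$, and put $\varepsilon=\varphi(L)$. Then $n\varepsilon=\Gamma(n)^3$. If $\varepsilon\ge1/e$, the claim follows from (i). Otherwise, $z=\ln(1/\varepsilon)$ satisfies $1<z\le\ln n$.

As $G$ is nondecreasing, Proposition 4.1 bounds the contribution of the pairs at distance at most $L$ by $(7+2\Gamma(n))\operatorname{cost}(\mathcal H)$.

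For $0<v<1$, let $r(v)=\max\{r:\varphi(r)\ge v\}$, so that $\operatorname{cost}=\int_0^1\operatorname{cost}_{r(v)}\,dv$. The remaining pairs have weight at most $\varepsilon$. They therefore contribute at most
$$\int_0^\varepsilon\mathbb E\operatorname{cost}_{r(v)}(\mathcal H')\,dv. \tag{7}$$
Put $\rho(v)=r(v)/z$. For $v\le\varepsilon$, Lemma 3.1 gives
$$\varphi(\rho(v))\ge v^{1/z}=e^{-1}(v/\varepsilon)^{1/z}\ge v/(e\varepsilon).$$
Hence $\rho(v)\le r(v/(e\varepsilon))$, and a change of variable gives
$$\int_0^\varepsilon\operatorname{cost}_{\rho(v)}(\mathcal H)\,dv\le e\varepsilon\operatorname{cost}(\mathcal H).$$
By Proposition 4.2 and Hölder's inequality, (7) is at most
$$O\big(z^k(1+(en\varepsilon)^{1/3})\big)\operatorname{cost}(\mathcal H)=O\big(\Gamma(n)(\log n)^k\big)\operatorname{cost}(\mathcal H).$$

(iii) We use the standard randomly shifted dyadic partition. Write $S=\{x_1<x_2<\cdots\}$, let $h=\lceil\log_2n\rceil$, and choose $\theta$ uniformly in $\{0,\dots,2^h-1\}$. For $0\le j\le h$, group the points $x_i$ by the value of $\lfloor(i+\theta)/2^j\rfloor$. These groups, together with $S$, form a hierarchy $\mathcal H$.

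The points $x_i$ and $x_{i'}$ are separated at level $j$ with probability at most $|i-i'|/2^j$. If $j$ is the highest level separating them, then $u(x_i,x_{i'})\le2^{j+1}$. Thus $\mathbb E\,u(x_i,x_{i'})\le2(h+1)|i-i'|$.

As $N_r(x)$ consists of consecutive points, $\mathbb E\,u(x,y)\le2(h+1)\delta_r(x)$ for all $y\in N_r(x)$. Let $\mathcal H^*$ be an optimal hierarchy. Lemmas 3.7 and 3.4 give
$$\mathbb E\operatorname{cost}_r(\mathcal H')\le(3h+4)\sum_x\delta_r(x)^2\le(12h+16)\operatorname{cost}_r(\mathcal H^*).$$
We conclude by (2). ∎

**Remark 4.4.** Taking $R=\infty$ in Proposition 4.1 gives a bounded price whenever $\varphi(r)/\varphi(2r)$ is bounded. For the Cauchy kernel $1/(1+r^2)$, the price is at most $15$ in every dimension.

## 5 Datasets on which every hierarchy containing the Apresjan hierarchy is expensive

In this section $\varphi$ is log-concave. Our datasets are built from wires. Each wire has one weak link, and this link lies inside an Apresjan cluster. For convenience, we let several points share a position, and call the set of points at one position a *site*. The proof of Lemma 5.3 removes these coincidences.

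**Definition 5.1** (Wire, network). Let $L\in I$ be positive, and write $G=G(L)$ and $\varepsilon=\varphi(L)$. Let $t\ge\sqrt{G\varepsilon}$ be an integer and let $\ell\ge1$ be real. Put
$$a=\big\lceil t\sqrt{G/\varepsilon}\,\big\rceil,\qquad b=\big\lceil t/\sqrt{G\varepsilon}\,\big\rceil .$$
A *wire* with parameters $(t,L,\ell)$ consists of the following sites on a segment with centre $0$:

- the *bridge*, made of $b$ points at each of $\pm L/2$;
- two *anchors*, of $a$ points each, at $\pm3L/2$;
- *arm sites*, of $t$ points each, at $\pm(3L/2+j\ell/\lceil\ell\rceil)$ for $1\le j\le\lceil\ell\rceil$.

The two extreme arm sites are the *junctions*. A *network* is a union of wires with the same $t$ that satisfies two conditions. Two wires meet at most in one junction, whose $t$ points they then share. For each wire, no site outside its bridge is closer than $3L/2$ to its centre.

Consecutive sites from an anchor to its junction are between $1/2$ and $1$ apart. The quantities rounded up in $a$ and $b$ are at least $1$, so rounding at most doubles them. As $G\varepsilon\ge1$, we have $b\le t\le a\le2tG$.

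The next two lemmas show that cutting a wire at its centre severs weight $O(t^2/G)$, whereas a hierarchy that keeps the bridge must sever weight $\Omega(t^2)$.

**Lemma 5.2.** *Consider the bridge of a wire, together with other points $x$ on the line of the wire at distances $3L/2+\xi_x$ from its centre, where $\xi_x\ge0$. Suppose that $\sum_x\varphi(\xi_x)\le Ka$ on each side. Then the pairs of these points separated by the centre have total weight at most $4(1+K)^2t^2/G$.*

*Proof.* Since $\varphi(r+s)\le\varphi(r)\varphi(s)$, the total weight is at most
$$b^2\varphi(L)+2Kab\,\varphi(2L)+K^2a^2\varphi(3L).$$
Here $\varphi(2L)=\varepsilon/G$, and $\varphi(3L)\le\varepsilon/G^2$ by Lemma 3.1. So each of $b^2\varphi(L)$, $ab\,\varphi(2L)$ and $a^2\varphi(3L)$ is at most $4t^2/G$. ∎

For a network, let $T$ be the minimum of $\sum\tau(J,J')$. The sum runs over the wires, with $J,J'$ the junctions of the wire. The minimum runs over the size functions $\tau$ of hierarchies on the set of junctions.

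**Lemma 5.3.** *For a network of $m$ points in $\mathbb R^k$ and any hierarchy $\mathcal H_0$ on it,*
$$\pi_k(m,\varphi)\ge\frac{t^3\,T}{e\operatorname{cost}(\mathcal H_0)} .$$

*Proof.* Let $\mathcal H$ be a hierarchy containing all sites and all bridges. It induces a hierarchy on the set of junctions, with size function $\tau$. For $x\in J$ and $y\in J'\ne J$, we have $u(x,y)\ge t\,\tau(J,J')$.

View a wire from $J$ to $J'$ as a chain of blocks, namely its sites, with the bridge counted as one block. The blocks are disjoint members of $\mathcal H$, so $u$ is constant between any two of them. By the ultrametric inequality, $u\ge t\,\tau(J,J')$ between some two consecutive blocks.

The weight between an anchor and the bridge is at least $ab\varepsilon\ge t^2$. Between any other two consecutive blocks it is at least $t^2\varphi(1)=t^2/e$. Different wires involve different pairs of points, so $\operatorname{cost}(\mathcal H)\ge t^3T/e$.

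Now move each bridge site by $\eta>0$ towards the centre of its wire. Then spread the points of every site to distinct positions within distance $\eta^2$ of it. For small $\eta$, every site becomes an Apresjan cluster. So does every bridge, since its diameter is at most $L-2\eta+2\eta^2$ and its distance to every other point is at least $L-2\eta^2$.

There are finitely many hierarchies, and $\varphi$ is continuous. Letting $\eta\to0$ proves the lemma. ∎

A weaker link needs larger anchors, and an anchor of $a$ points has an internal cost of order $a^3$. We therefore place very weak links only on the few wires that a good hierarchy cuts near its root.

**Theorem 5.4.** *For every log-concave kernel,*
$$\pi_2(n,\varphi)=\Omega\big(\Gamma(n)(\log n)^{-4/3}\big).$$
*If the kernel also has bounded support, then $\pi_2(n,\varphi)=\Omega(n^{1/3})$.*

*Proof.* *Parameters.* By Lemma 3.1, there are $0<L_1<L_2<\cdots$ such that $G_i=G(L_i)$ and $\varepsilon_i=\varphi(L_i)$ satisfy
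$$G_i^5/\varepsilon_i^3=16^i. \tag{8}$$
Fix $h\ge1$, and put $B=2^h$ and $t=\lceil\sqrt{G_h\varepsilon_h}\,\rceil$. Since $G\varphi$ is nondecreasing, $t\ge\sqrt{G_i\varepsilon_i}$ for all $i\le h$.

If $\varphi$ has a first zero $R_0$, put $\Lambda=2R_0+2$; in this case $L_i<R_0/2$. Otherwise put $\Lambda=20h$; in this case $L_i\le1+\ln(1/\varepsilon_i)\le2h$ for $i\le h$. In both cases $\ell_i=(\Lambda-3L_i)/2\ge1$.

A wire of *level* $i\le h$ has parameters $(t,L_i,\ell_i)$, so its length is $\Lambda$. By (8), its anchor size $a_i$ satisfies
$$a_i^3\le8t^3(G_i/\varepsilon_i)^{3/2}=8t^3\,4^i/G_i. \tag{9}$$
Equation (8) also gives $G_h/G_i\le2^{4(h-i)/5}$ and $G_h\le B^{4/5}$. Hence
$$\sum_{i=1}^h\frac{2^i}{G_i}=O\Big(\frac B{G_h}\Big),\qquad \frac B{G_h}\ge B^{1/5}. \tag{10}$$

*The network.* Place junctions at $\Lambda(p,q)$ for integers $0\le p,q<B$. For $p\ge1$, join $\Lambda(p-1,q)$ to $\Lambda(p,q)$, and $\Lambda(q,p-1)$ to $\Lambda(q,p)$, by wires of level $1+\nu(p)$. Here $\nu(p)$ is the exponent of $2$ in $p$. The centre of each wire is at distance at least $\Lambda/2$ from all other wires, so this is a network.

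There are $2B^2/2^i$ wires of level $i$, and each half of such a wire has at most $2a_i+\Lambda t$ points. By (9), $a_i\le2t\,2^{2i/3}$. Using (8), the number of points is therefore
$$m=O(\Lambda tB^2)=O(\Lambda G_h^3/\varepsilon_h). \tag{11}$$

*A lower bound on $T$.* We use the usual path-counting argument. For any size function $\tau$ and any junction $J$, we have $\sum_{J'}\tau(J,J')\ge2+\dots+B^2\ge B^4/2$. So the sum over ordered pairs is at least $B^6/2$.

Route each ordered pair first horizontally and then vertically. Its $\tau$-value is at most the sum of the values of the wires on its route. Each wire lies on at most $\max_p2Bp(B-p)\le B^3/2$ routes. Hence $T\ge B^3$.

*A cheap hierarchy.* The *cell* of a junction is the union of the half-wires that contain it. Let $\mathcal H_0$ consist of the singletons and, for $0\le i\le h$, the unions of cells over the aligned dyadic squares of $2^i\times2^i$ junctions. There are three kinds of pairs.

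(a) *Pairs in one cell.* They cost at most the sum of the cubes of the cell sizes. A cell has at most four half-wires. By (9) and (10), this sum is
$$O\Big(\sum_i\frac{B^2}{2^i}\big(a_i^3+\Lambda^3t^3\big)\Big)=O\big(t^3B^2(B/G_h+\Lambda^3)\big)=O(t^3B^3/G_h).$$

(b) *Pairs on one wire, in different cells.* Apply Lemma 5.2 to the points of a wire of level $i$. We may take $K=6$, because $a_i+t\sum_{j\ge1}e^{1-j/2}\le6a_i$. So these pairs weigh $O(t^2/G_i)$ per wire.

Such a wire lies in a dyadic square of side $2^i$. Each of these squares contains $2^{i+1}$ wires of level $i$, and their sizes add up to $m$. By (10) and (11), the total cost is
$$O\Big(mt^2\sum_i2^i/G_i\Big)=O(\Lambda t^3B^3/G_h).$$

(c) *All other pairs.* Their distance is at least $\Lambda/2$. Indeed, disjoint wires are at least $\Lambda$ apart. If the two wires share a junction, one of the two points lies outside its cell, and the wires meet at an angle of at least $\pi/2$.

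These pairs cost at most $m^3\varphi(\Lambda/2)$. This is zero if $\varphi$ has bounded support. Otherwise it is $O(1)$, since $m=O(hB^3)$ and $\varphi(\Lambda/2)\le e^{1-10h}$.

*Conclusion.* We have shown that $\operatorname{cost}(\mathcal H_0)=O(\Lambda t^3B^3/G_h)$. Lemma 5.3 gives $\pi_2(m,\varphi)=\Omega(G_h/\Lambda)$.

Write $\Lambda=\Lambda_h$ and $x_h=G_h^3/\varepsilon_h$. Then $G_h=\Gamma(x_h)$, and (11) says that $m\le C\Lambda_hx_h$ for a constant $C$. By (8), $x_h\ge16^{h/3}$ and $x_{h+1}\le16x_h$.

For large $n$, take the largest $h$ with $C\Lambda_hx_h\le n$. Then $h=O(\log n)$ and $n\le32C\Lambda_hx_h$. By (3), $\Gamma(n)=O(\Lambda_h^{1/3}G_h)$. Thus $\pi_2(n,\varphi)=\Omega(\Gamma(n)\Lambda_h^{-4/3})$, which yields both statements. ∎

**Theorem 5.5.** *For every log-concave kernel, $\pi_1(n,\varphi)=\Omega(\log n)$.*

*Proof.* Choose $L_i$ with $G(L_i)=2^{i/4}$, and let $t=B=2^h$. A wire of level $i\le h$ now has parameters $(t,L_i,i)$. Its anchors have $a_i\le2t\,2^{i/4}$ points, so the whole wire has $O(t2^{i/4})$ points.

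Lay $B-1$ wires end to end, giving the $p$-th one the level $1+\nu(p)$. There are $B/2^i$ wires of level $i$, so this network has $m=O(tB)=O(4^h)$ points.

The bound on $T$ is the known one for a path [12], and we recall its proof. Fix a hierarchy on the junctions and $0\le j<h$. Its maximal members of size at most $2^j$ form at least $B/2^j$ classes. So at least $B/2^j-1\ge B/2^{j+1}$ wires have $\tau>2^j$. Since $\tau\ge\sum_{j\ge0:\,2^j<\tau}2^{j-1}$, we obtain $T\ge hB/4$.

Next, Lemma 5.2 applies at the centre of any wire, to the whole dataset, with $K=O(1)$. To see this, consider the sum $\sum_x\varphi(\xi_x)$ on one side of a wire of level $i$.

- The anchor of the wire contributes $a_i$.
- The arm sites of all wires are at least $1$ apart, so they contribute $O(t)$.
- If the $q$-th next wire has level $j$, its bridge and anchors have $\xi_x\ge q+j$. They contribute at most $4a_je^{1-q-j}=O(te^{-q})$.

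The total is $a_i+O(t)=O(a_i)$. So the pairs separated by the centre of a wire of level $i$ weigh $O(t^22^{-i/4})$.

Define cells as before. Let $\mathcal H_0$ consist of the singletons and the unions of cells over aligned dyadic intervals of junctions. The pairs inside cells cost
$$O\Big(\sum_i(B/2^i)\,t^32^{3i/4}\Big)=O(t^3B).$$
If the smallest interval containing a pair has $2^i\ge2$ junctions, then the pair is separated by the centre of the middle wire, which has level $i$. The intervals of this length contain $m$ points in all. So the remaining pairs cost $O(mt^2\sum_i2^{-i/4})=O(t^3B)$.

Lemma 5.3 gives $\pi_1(m,\varphi)=\Omega(h)$ with $m=O(4^h)$, as required. ∎

Theorems 4.3, 5.4 and 5.5 establish results 1–3 of the introduction. Result 4 is the following consequence.

**Corollary 5.6.** *Let $\varphi(r)=e^{-r^2}$. For every large $n$, there is a set of at most $n$ points in the plane on which every hierarchy containing the Apresjan hierarchy costs $\Omega(n^{3/10}(\log n)^{-4/3})$ times the minimum. This applies to every hierarchy generated with a linkage of Theorem 2.1, whether it is based on $d$ or on $1-\varphi(d)$.*

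*Proof.* The first statement follows from Theorem 5.4 and Table 1. The dissimilarities $d$ and $1-\varphi(d)$ order the pairs in the same way, so they have the same Apresjan clusters. The second statement then follows from Theorem 2.1. ∎

## 6 Final remarks

For log-concave kernels, the price of including the Apresjan hierarchy is logarithmic on the line and polynomial in the plane. Up to logarithmic factors, it grows no further in any fixed dimension. In particular, no new linkage satisfying the sufficient condition of [5] can come close to Dasgupta's optimum on all planar data with the Gaussian kernel. Conversely, the $O(\sqrt{\log n})$-approximation algorithms of [7, 11] must miss an Apresjan cluster on the datasets of Corollary 5.6 when $n$ is large.

Our upper bounds concern the best hierarchy containing the Apresjan hierarchy, and we do not claim that a linkage function attains them. Two questions remain open here. The first is the exact logarithmic factor for log-concave kernels with unbounded support when $k\ge2$. The second is the price for kernels such as $e^{-\sqrt r}$, which are neither log-concave nor covered by Remark 4.4.
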